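# A short proof of the error formula for restoration with an approximate prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Hyvärinen's *Optimal approximation of signal priors* describes the error of maximum a posteriori restoration by two vectors, one due to the imperfect prior and one due to the corruption of the signal. Its proof combines three first-order expansions. We replace them by one exact identity, proved in a single line. The identity also shows that the theorem is false as printed in the 2006 preprint: a sign must be changed, a Hessian term is missing, and the stated remainder is too small when the noise vanishes. We prove the corrected theorem for general smooth likelihoods and misspecified priors, and give a necessary and sufficient condition for it to hold with the original weighting matrix. The optimality of score matching under weak gaussian noise follows from the same identity.

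## 1 Introduction

### 1.1 Restoration with an approximate prior

Suppose that a signal $\mathbf s_0\in\mathbb R^n$ has density $p_0$, and that we see only a corrupted version $\mathbf x$ with known density $p(\mathbf x|\mathbf s_0)$. Since $p_0$ is rarely available, a fitted model $p(\cdot|\hat{\boldsymbol\theta})$ takes its place. The maximum a posteriori (MAP) estimate is then

$$\hat{\mathbf s}\in\arg\max_{\mathbf s} f(\mathbf s),\qquad f(\mathbf s)=\log p(\mathbf x|\mathbf s)+\log p(\mathbf s|\hat{\boldsymbol\theta}).\tag{1}$$

To choose the model well, one needs to know how it affects the error $\Delta\mathbf s=\hat{\mathbf s}-\mathbf s_0$.

### 1.2 Earlier work

Theorem 1 of (Hyvärinen, 2006), called "the preprint" below, gives a first-order formula for this error. The formula is used there to argue that the prior should be fitted by score matching (Hyvärinen, 2005). The work later appeared as (Hyvärinen, 2008). Our numbering and corrections refer to the preprint, and we have not checked them against the journal text. We know of no independent proof of the theorem.

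Further links between denoising and score matching were found by Raphan and Simoncelli (2011) and Vincent (2011). See (Ghosh et al., 2025) for recent results, including misspecified models.

Linearizing the equation that defines an estimator is a classical method; for penalized likelihood, see e.g. (Fessler, 1996; Spokoiny, 2017). We borrow its exact form, with a Hessian averaged along a segment, from the theory of maximum likelihood (Ferguson, 1996).

### 1.3 One identity in place of three expansions

The original proof adds and subtracts the gradient of $\log p_0$ in the stationarity equation for (1). It then expands three functions separately, collects the terms, and solves for $\Delta\mathbf s$.

We start from the two error vectors instead. The gradient of $\log p_0$ cancels in their difference, which leaves an increment of $\nabla f$. The fundamental theorem of calculus evaluates that increment exactly.

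The printed statement cannot be proved, because it has counterexamples (Section 3.1). We therefore prove a corrected statement, and determine exactly when the printed one holds (Section 3.2). The whole proof is Appendix A, which uses nothing from Sections 3 and 4.

## 2 The error formula

### 2.1 Notation and assumptions

Let $\boldsymbol\psi_0(\mathbf s)$, $\boldsymbol\psi(\mathbf s|\hat{\boldsymbol\theta})$ and $\boldsymbol\psi(\mathbf x|\mathbf s)$ be the gradients in $\mathbf s$, or scores, of $\log p_0(\mathbf s)$, $\log p(\mathbf s|\hat{\boldsymbol\theta})$ and $\log p(\mathbf x|\mathbf s)$. Let $H_0(\mathbf s)$, $H(\mathbf s|\hat{\boldsymbol\theta})$ and $H(\mathbf x|\mathbf s)$ be the corresponding Hessians. For an invertible matrix $\mathbf M$, the error vectors of the preprint are

$$\mathcal E_1=\mathbf M^{-1}[\boldsymbol\psi_0(\mathbf s_0)-\boldsymbol\psi(\mathbf s_0|\hat{\boldsymbol\theta})],\qquad \mathcal E_2=\mathbf M^{-1}[\boldsymbol\psi_0(\mathbf s_0)+\boldsymbol\psi(\mathbf x|\mathbf s_0)].\tag{2}$$

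The preprint makes two choices of $\mathbf M$:

$$\mathbf M_0=H_0(\mathbf s_0)+H(\mathbf x|\mathbf s_0),\qquad \hat{\mathbf M}=H(\mathbf s_0|\hat{\boldsymbol\theta})+H(\mathbf x|\mathbf s_0).\tag{3}$$

The first appears in its theorem, and the second in the objective function that it then proposes (its Equation 10). Their difference $\mathbf D=\hat{\mathbf M}-\mathbf M_0$ is the error in the Hessian of the log-prior. The printed claim is that, for $\mathbf M=\mathbf M_0$ and small $\Delta\mathbf s$,

$$\|\Delta\mathbf s\|^2=\|\mathcal E_1+\mathcal E_2\|^2+o(\|\mathbf M^{-1}\Delta\mathbf s\|^2).\tag{4}$$

We assume that $f$ has a continuous Hessian $K$ on a neighbourhood of the segment from $\mathbf s_0$ to $\hat{\mathbf s}$. Thus $\hat{\mathbf M}=K(\mathbf s_0)$. The average of $K$ over the segment is

$$\bar K=\int_0^1K(\mathbf s_0+t\Delta\mathbf s)\,dt.\tag{5}$$

The preprint leaves the limit in (4) implicit. We say that *the error is small* along a sequence of restoration problems if:

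1. $\Delta\mathbf s\to\mathbf 0$, with $\Delta\mathbf s\ne\mathbf 0$, and $\mathbf M^{-1}$ stays bounded.
2. The Hessians are equicontinuous: $\|K(\mathbf s)-K(\mathbf s_0)\|\le\omega(\|\mathbf s-\mathbf s_0\|)$ on each segment, for one function $\omega$ with $\omega(t)\to0$ as $t\to0$.

Matrix norms are operator norms. The signal, the data, the priors and the likelihood may all vary along the sequence.

Condition 2 is automatic if $K$ is jointly continuous in $(\mathbf s,\mathbf x,\hat{\boldsymbol\theta})$ and these stay in a compact set. It is also automatic for fixed $\mathbf s_0$ and $\hat{\boldsymbol\theta}$ under additive gaussian noise of any covariance, since $H(\mathbf x|\mathbf s)$ is then constant in $\mathbf s$. Example 4 shows that it cannot be dropped.

### 2.2 Main result

The following theorem is proved in Appendix A.

**Theorem 1** *For every invertible $\mathbf M$, and an error of any size,*

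$$\mathcal E_1-\mathcal E_2=\mathbf M^{-1}\bar K\,\Delta\mathbf s.\tag{6}$$

*When the error is small, the approximation*

$$\|\Delta\mathbf s\|^2=\|\mathcal E_1-\mathcal E_2\|^2+o(\|\Delta\mathbf s\|^2)\tag{7}$$

*holds if and only if*

$$\|\mathbf M^{-1}\hat{\mathbf M}\,\Delta\mathbf s\|\,/\,\|\Delta\mathbf s\|\to1.\tag{8}$$

*In particular, it always holds for $\mathbf M=\hat{\mathbf M}$, and it holds for $\mathbf M=\mathbf M_0$ whenever $\mathbf M_0^{-1}\mathbf D\to\mathbf 0$. If $\mathbf M$ is bounded, the remainder in (7) is $o(\|\mathbf M^{-1}\Delta\mathbf s\|^2)$.*

The two choices of matrix can be read as follows:

- With $\hat{\mathbf M}$, the model may be arbitrarily far from $p_0$. The vector $\mathcal E_1-\mathcal E_2$ is then the Newton step for (1), started at the true signal.
- With $\mathbf M_0$, it suffices that the Hessian of the model becomes accurate ($\mathbf D\to\mathbf 0$). It also suffices that the corruption becomes weak ($\mathbf M_0^{-1}\to\mathbf 0$) while $\mathbf D$ stays bounded.

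## 3 Relationship to the original statement

### 3.1 Why the corrections are needed

In the following examples $n=1$, $\mathbf M=\mathbf M_0$, and the noise is additive and gaussian with variance $\sigma^2$.

For the first two, take $\sigma=1$, $s_0=0$, $p_0=N(0,1)$ and the model $N(\mu,1/a)$. Then

$$M_0=-2,\qquad \Delta s=\frac{x+a\mu}{1+a},\qquad \mathcal E_1=\frac{a\mu}2,\qquad \mathcal E_2=-\frac x2.$$

**Example 1 (the sign)** *Let $a=1$ and $x=\mu=t\to0$. Then $\Delta s=t$ and $\mathcal E_1+\mathcal E_2=0$, so (4) asserts that $t^2=o(t^2)$. In contrast, $\mathcal E_1-\mathcal E_2=\Delta s$.*

**Example 2 (the matrix)** *Let $a=3$, $\mu=0$ and $x\to0$. Then $\Delta s=x/4$ and $|\mathcal E_1\pm\mathcal E_2|^2=4|\Delta s|^2$. The formula with $M_0$ thus fails with either sign.*

**Example 3 (the remainder)** *Let both priors be $\exp(s-e^s)$, so that $\mathcal E_1=0$ and $M_0=\hat M$. Take $s_0=0$ and $x=\sigma\to0$. The MAP equation $\hat s=\sigma+\sigma^2(1-e^{\hat s})$ gives $0<\hat s<\sigma$, and hence $\Delta s\sim\sigma$. Moreover,*

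$$M=-1-\sigma^{-2},\qquad \bar K-M=1-\frac{e^{\Delta s}-1}{\Delta s}\sim-\frac\sigma2 .$$

*By (6), $|\mathcal E_1\pm\mathcal E_2|^2-|\Delta s|^2\sim\sigma^5$, whereas $|M^{-1}\Delta s|^2\sim\sigma^6$. So for unbounded $M$ the printed remainder can fail even with a perfect prior.*

**Example 4 (continuity)** *Let both priors have the everywhere differentiable score $-\frac32s-s^2\sin(1/s)$, with value $0$ at $0$. Take $\sigma^2=2$ and $x=0$. Then $f'(s)=-s(2+s\sin(1/s))$, so $\hat s=0$. At $s_0=1/(2\pi k)$, $k=1,2,\dots$, we have $M=-1$ and $|\mathcal E_1\pm\mathcal E_2|=2|\Delta s|$. Mere existence of the Hessians is therefore not enough.*

### 3.2 No valid case is lost

The sign is only a slip, since Equation 36 of the preprint still has the minus. The substantive gap is its Equation 37, which discards the linear term $-\mathbf D\Delta\mathbf s$. That step is legitimate when $\mathbf D\Delta\mathbf s=o(\|\Delta\mathbf s\|)$, and this implies (8) for $\mathbf M_0$.

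We can also decide when (4) holds exactly as printed. Let the error be small, with $\mathbf M=\mathbf M_0$ and both matrices in (3) bounded. Since $\bar K-\hat{\mathbf M}\to\mathbf 0$, identity (6) gives

$$\|\mathcal E_1+\mathcal E_2\|^2-\|\Delta\mathbf s\|^2=\Big\{4\langle\mathcal E_1,\mathcal E_2\rangle+\|(\mathbf I+\mathbf M_0^{-1}\mathbf D)\Delta\mathbf s\|^2-\|\Delta\mathbf s\|^2\Big\}+o(\|\Delta\mathbf s\|^2).\tag{9}$$

Here $\|\Delta\mathbf s\|$ and $\|\mathbf M_0^{-1}\Delta\mathbf s\|$ are of the same order. Hence (4) is true if and only if the expression in braces is $o(\|\Delta\mathbf s\|^2)$.

## 4 Case of weak gaussian noise

The corrected theorem still yields the conclusion for which the original was designed. In Appendix B we deduce the following from (6). We hold $\hat{\boldsymbol\theta}$ fixed and abbreviate $\boldsymbol\psi=\boldsymbol\psi(\mathbf s_0|\hat{\boldsymbol\theta})$, $H=H(\mathbf s_0|\hat{\boldsymbol\theta})$ and $\boldsymbol\psi_0=\boldsymbol\psi_0(\mathbf s_0)$.

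**Theorem 2** *Let $\mathbf x=\mathbf s_0+\sigma\mathbf z$, where $\mathbf s_0\sim p_0$ and $\mathbf z\sim N(\mathbf 0,\mathbf I)$ are independent. Suppose that $\log p(\cdot|\hat{\boldsymbol\theta})$ has a bounded continuous Hessian on $\mathbb R^n$, and that $E\|\boldsymbol\psi\|^2<\infty$. Then, as $\sigma\to0$,*

$$E\|\Delta\mathbf s\|^2=n\sigma^2+2\sigma^4E\{\operatorname{tr}H+\tfrac12\|\boldsymbol\psi\|^2\}+o(\sigma^4).\tag{10}$$

*If also $p_0$ is positive and continuously differentiable, with $E\|\boldsymbol\psi_0\|^2<\infty$, then*

$$E\|\Delta\mathbf s\|^2=n\sigma^2-\sigma^4E\|\boldsymbol\psi_0\|^2+\sigma^4E\|\boldsymbol\psi-\boldsymbol\psi_0\|^2+o(\sigma^4).\tag{11}$$

The expectation on the right of (10) is the score matching objective. Score matching therefore minimizes the first term of the risk that depends on the model.

Formula (11) is Theorem 5 of the preprint, here under explicit regularity conditions. Our derivation needs neither the orthogonality of $\mathcal E_1$ and $\mathcal E_2$ nor the earlier result for a perfect prior (Hyvärinen, 1999).

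## 5 Conclusion

The difference of the two error vectors is exactly $\mathbf M^{-1}\bar K\Delta\mathbf s$. Both the first-order formula and its range of validity can be read off from this identity. The printed theorem needs correction, but its two main uses are supported: the matrix in the proposed objective function is the right one for a misspecified prior, and score matching is optimal to leading order under weak gaussian noise.

## A Proof of Theorem 1

The terms $\boldsymbol\psi_0(\mathbf s_0)$ cancel when the vectors in (2) are subtracted, and $\nabla f(\hat{\mathbf s})=\mathbf 0$ by (1). So, by the fundamental theorem of calculus,

$$\mathbf M(\mathcal E_1-\mathcal E_2)=-\nabla f(\mathbf s_0)=\nabla f(\hat{\mathbf s})-\nabla f(\mathbf s_0)=\bar K\,\Delta\mathbf s .$$

This is (6). When the error is small, $\bar K-\hat{\mathbf M}\to\mathbf 0$ by equicontinuity, and $\mathbf M^{-1}$ is bounded. Therefore

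$$\frac{\|\mathcal E_1-\mathcal E_2\|}{\|\Delta\mathbf s\|}=\frac{\|\mathbf M^{-1}\hat{\mathbf M}\,\Delta\mathbf s\|}{\|\Delta\mathbf s\|}+o(1).$$

Statement (7) says that the left side tends to $1$, so it is equivalent to (8). In the two particular cases, $\mathbf M^{-1}\hat{\mathbf M}$ equals $\mathbf I$ and $\mathbf I+\mathbf M_0^{-1}\mathbf D$, respectively. The last assertion follows from $\|\Delta\mathbf s\|\le\|\mathbf M\|\,\|\mathbf M^{-1}\Delta\mathbf s\|$. ∎

## B Proof of Theorem 2

Let $L$ bound $\|H(\cdot|\hat{\boldsymbol\theta})\|$, and take $\sigma\le1$ with $\sigma^2L\le\frac12$. Then $f$ is strongly concave, so $\hat{\mathbf s}$ exists, is unique, and depends continuously on $\mathbf x$.

We have $\bar K=\bar H-\sigma^{-2}\mathbf I$, where $\bar H$ is the average of $H(\cdot|\hat{\boldsymbol\theta})$ over the segment. The identity $\bar K\Delta\mathbf s=-\nabla f(\mathbf s_0)$ of Appendix A becomes

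$$\Delta\mathbf s=\sigma(\mathbf I-\sigma^2\bar H)^{-1}\mathbf v,\qquad \mathbf v=\mathbf z+\sigma\boldsymbol\psi .$$

Since $\bar H$ is symmetric,

$$\|\Delta\mathbf s\|^2=\sigma^2\|\mathbf v\|^2+\sigma^4\,\mathbf v^T\mathbf B\mathbf v,\qquad \mathbf B=(2\bar H-\sigma^2\bar H^2)(\mathbf I-\sigma^2\bar H)^{-2}.\tag{12}$$

By independence, $E\|\mathbf v\|^2=n+\sigma^2E\|\boldsymbol\psi\|^2$.

For the second term, $\|(\mathbf I-\sigma^2\bar H)^{-1}\|\le2$ gives $\|\Delta\mathbf s\|\le2\sigma\|\mathbf v\|$ and $\|\mathbf B\|\le10L$. For fixed $(\mathbf s_0,\mathbf z)$ we thus have $\Delta\mathbf s\to\mathbf 0$, $\bar H\to H$ and $\mathbf v^T\mathbf B\mathbf v\to2\mathbf z^TH\mathbf z$. This convergence is dominated by the integrable function $10L(\|\mathbf z\|+\|\boldsymbol\psi\|)^2$. Hence $E\{\mathbf v^T\mathbf B\mathbf v\}\to2E\{\operatorname{tr}H\}$, and (12) gives (10).

For (11) we use the partial integration of (Hyvärinen, 2005). The vector field $\mathbf F=p_0\,\boldsymbol\psi(\cdot|\hat{\boldsymbol\theta})$ is continuously differentiable. Both $\mathbf F$ and $\operatorname{div}\mathbf F=p_0(\langle\boldsymbol\psi_0,\boldsymbol\psi\rangle+\operatorname{tr}H)$ are integrable, by the Cauchy–Schwarz inequality and the bound on $H$. Let $\chi$ be smooth, compactly supported and equal to $1$ near the origin. As $R\to\infty$,

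$$\Big|\int\chi(\mathbf s/R)\operatorname{div}\mathbf F\,d\mathbf s\Big|\le\frac{\sup\|\nabla\chi\|}{R}\int\|\mathbf F\|\,d\mathbf s\to0 .$$

By dominated convergence, $\int\operatorname{div}\mathbf F\,d\mathbf s=0$, that is, $E\{\operatorname{tr}H\}=-E\langle\boldsymbol\psi_0,\boldsymbol\psi\rangle$. Substituting this in (10) and completing the square gives (11). ∎
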